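# Optimal estimation of the thinning parameter in the skew true INAR(1) process

Claude

*Autonomous unpublished manuscript*

## Abstract

The skew true INAR(1) process is an autoregression on $\mathbb Z$ built from two latent geometric count processes. Its thinning parameter $\alpha$ is usually estimated by conditional least squares, which is consistent and asymptotically normal. We construct an estimator with strictly smaller asymptotic variance at every parameter value. We prove that this variance is optimal over the whole parameter space, up to an absolute constant, and we find its order explicitly. For fixed $\alpha$, the efficiency of least squares tends to zero as the level $m$ of the latent counts grows. When $m$ grows with the sample size $n$, we obtain a normal limit at the optimal rate $\sqrt{nm}$. We also correct the asymptotic covariance matrix of the estimators of the latent means.

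## 1 Introduction

Autoregressions for counts are commonly built from a thinning operator. Ristić et al. (2009) used negative binomial thinning to obtain the NGINAR(1) process, whose marginals are geometric. For data that may be negative, Freeland (2010) proposed subtracting two latent Poisson autoregressions. Barreto-Souza and Bourguignon (2013) applied this idea to two NGINAR(1) processes with means $\mu_1,\mu_2$ and a common thinning parameter $\alpha$. They called the result the skew true INAR(1) process, or STINAR(1).

Their Proposition 4.1 shows that the conditional least squares estimator $\widehat\alpha$ is strongly consistent and that $\sqrt n(\widehat\alpha-\alpha)\to N(0,\nu^2)$, with $\nu^2$ explicit. Their Proposition 4.3 treats moment estimators of $\mu_1$ and $\mu_2$. Related models were studied by Nastić et al. (2016), Djordjević (2017) and Pirković et al. (2023), with estimators of Yule–Walker type. General likelihood theory for hidden Markov models (Douc et al., 2004, 2011) concerns a fixed parameter and does not give the size of the information. To our knowledge, the accuracy attainable in the STINAR(1) model has not been determined.

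Our purpose is to determine it for $\alpha$. For $\theta=(\alpha,\mu_1,\mu_2)$, put
$$m=1+\mu_1+\mu_2,\qquad s=\sqrt{1+\alpha m},\qquad B=s+\min(\mu_1,\mu_2),\qquad \tau=\alpha+\frac sB,$$
and
$$I(\theta)=\frac mB+m\tau\min(1,s\tau).\tag{1}$$
The gains over the earlier results are the following.

- *A smaller variance everywhere.* We give a strongly consistent, asymptotically normal estimator whose variance satisfies $v^2<\nu^2$ and $v^2\le C/I(\theta)$ for all $\theta$ (Proposition 3.1).
- *Optimality.* No regular estimator has variance below $c/I(\theta)$, and a finite-sample bound holds for all estimators (Proposition 5.1). The constants $c,C$ are absolute.
- *A faster rate.* If $\alpha$ is bounded away from zero and $n(1-\alpha)/\log^2(2m)\to\infty$, a simple estimator is asymptotically normal with error of the optimal order $(nm)^{-1/2}$ (Proposition 4.1). The standard error $\nu/\sqrt n$ of least squares has order $\sqrt{(1-\alpha)/n}$, however large $m$ is.
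- *A joint limit law* for all three parameters, with the correct covariance for $(\widehat\mu_1,\widehat\mu_2)$.

We do not determine sharp constants, and we claim no optimality for the estimators of $\mu_1,\mu_2$.

The gain comes from the times at which the innovations are small. A related phenomenon is known for the exponential autoregression of Gaver and Lewis (1980). Several of our tools are also known: estimating functions based on conditional characteristic functions (Merkouris, 2007), functional least squares (Heathcote and Welsh, 1983), weighted least squares (Wei and Winnicki, 1990), and Le Cam's one-step and two-point methods.

Section 2 recalls the model and proves two of its properties. Section 3 presents the estimator, Section 4 treats growing counts, and Section 5 proves the lower bound. Section 6 returns briefly to a data example.

## 2 STINAR(1) process

Let $r_i=\mu_i/(1+\mu_i)$. The parameter space is the convex set
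$$\Theta=\{\theta:\ \mu_1,\mu_2>0,\ 0<\alpha\le\min(r_1,r_2)\}.$$
We identify a signed measure on $\mathbb N=\{0,1,\dots\}$ with its generating function in $\zeta$, and put $u=1-\zeta$. Products therefore denote convolutions, while $G(k)$ denotes the mass of $G$ at $k$. The geometric laws with means $\alpha$ and $\mu$ are $g=(1+\alpha u)^{-1}$ and $G=(1+\mu u)^{-1}$.

The NGINAR(1) process with mean $\mu$ has stationary law $G$. Its transition law from $x$ is
$$P_x=g^x\epsilon=N(p+qG),\qquad \epsilon=\frac{1+\alpha(1+\mu)u}{(1+\alpha u)(1+\mu u)},\tag{2}$$
where $\epsilon$ is the innovation law, $N=g^{x+1}$, $r=\mu/(1+\mu)$, $p=\alpha/r$ and $q=1-p$.

**Definition 2.1.** Let $\{X_t\}$ and $\{Y_t\}$ be independent stationary NGINAR(1) processes with parameters $(\alpha,\mu_1)$ and $(\alpha,\mu_2)$. The STINAR(1) process is $Z_t=X_t-Y_t$.

We observe $Z_0,\dots,Z_n$. The irreducible chain $W_t=(X_t,Y_t)$ has kernel $K$, stationary law $\pi$ and filtration $\mathcal F_t$. We write $|w|$ for the $\ell^1$ norm and $S_t=|W_t|$. We never assume that $Z_t$ itself is Markov; see Remark 5.4.

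A dot denotes differentiation in $\alpha$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. By symmetry, we take $\mu_1\ge\mu_2$ when proving bounds. Note that $B\le2m$ and $1/2\le I(\theta)\le3m$.

Put $\mu_Z=\mu_1-\mu_2$ and $\sigma^2=\sum_i\mu_i(1+\mu_i)$. Let $\mu_\varepsilon$, $\sigma^2_\varepsilon$ and $\phi$ be the mean, variance and characteristic function of the difference of the two innovations. Then $E(Z_t|\mathcal F_{t-1})=\alpha Z_{t-1}+\mu_\varepsilon$. Since $\min(X_0,Y_0)$ is independent of $Z_0$ and geometric with ratio $r_1r_2$,
$$f(z):=\mathrm{Var}(Z_1|Z_0=z)=\sigma_\varepsilon^2+\alpha(1+\alpha)E(S_0|Z_0=z)=\sigma_\varepsilon^2+\alpha(1+\alpha)\Big(|z|+\frac{2\mu_1\mu_2}m\Big).$$

Define $\rho_\lambda>0$ and $\gamma_\lambda\in(-\pi/2,\pi/2)$ by $\rho_\lambda e^{\mathrm i\gamma_\lambda}=[1+\alpha(1-e^{\mathrm i\lambda})]^{-1}$. Then
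$$\rho_\lambda^{-2}=1+2\alpha(1+\alpha)(1-\cos\lambda),\qquad\dot\gamma_\lambda=\rho_\lambda^2\sin\lambda .$$
Tilting $\pi$ by $\rho_\lambda^{S_0}$ gives independent geometric variables with means $\widetilde\mu_i=\mu_i\rho_\lambda/[1+\mu_i(1-\rho_\lambda)]$. We set
$$c_\lambda=\frac{E(Z_0\rho_\lambda^{S_0})}{E(\rho_\lambda^{S_0})}=\widetilde\mu_1-\widetilde\mu_2,\qquad V_\lambda=E[(Z_0-c_\lambda)^2\rho_\lambda^{S_0}]=E(\rho_\lambda^{S_0})\sum_i\widetilde\mu_i(1+\widetilde\mu_i).$$
The next result shows that the phase of the conditional characteristic function depends on the latent state only through the observation.

**Proposition 2.2.** *For all $\lambda$,*
$$E\big(e^{\mathrm i(\lambda Z_t-\gamma_\lambda Z_{t-1})}\,\big|\,\mathcal F_{t-1}\big)=\phi(\lambda)\rho_\lambda^{S_{t-1}}.\tag{3}$$
*If $\mu_1\ge1/L$, $0<\lambda\le1$ and $\alpha m\lambda^2\le L$, then $|c_\lambda|\le m$ and, with constants depending only on $L$,*
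$$\begin{gathered}1-\rho_\lambda\lesssim \frac1m,\qquad E\rho_\lambda^{S_0}\asymp1,\qquad\widetilde\mu_1\asymp m,\qquad V_\lambda\asymp m^2,\qquad\dot\gamma_\lambda\asymp\lambda,\\ |\phi(\lambda)|\asymp\prod_{i=1}^2\Big(\alpha+\frac1{1+\mu_i\lambda}\Big).\end{gathered}\tag{4}$$

**Proof.** Given $\mathcal F_{t-1}$, the two thinnings contribute the factors $(\rho_\lambda e^{\mathrm i\gamma_\lambda})^{X_{t-1}}$ and $(\rho_\lambda e^{-\mathrm i\gamma_\lambda})^{Y_{t-1}}$. This gives (3).

The bound on $c_\lambda$ follows from $\widetilde\mu_i\le\mu_i$. The first line of (4) follows from $\rho_\lambda\asymp1$, $1-\rho_\lambda\le\alpha\lambda^2$ and $E\rho_\lambda^{S_0}=\prod_i[1+\mu_i(1-\rho_\lambda)]^{-1}$. For the second line, use (2) and the fact that $|1+t(1-e^{\mathrm i\lambda})|\asymp1+t|\lambda|$ for $t\ge0$ and $|\lambda|\le\pi$. $\square$

**Proposition 2.3.** *Copies of the chain started at $w,w'$ can be coupled so that*
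$$E|W_k-W_k'|\le\alpha^k|w-w'|.\tag{5}$$
*Let $F$ be a function on $\mathbb N^2$, possibly depending on $\mathcal F_0$, such that*
$$|F(w)-F(w')|\le L\Big(1+\frac{|w|+|w'|}m\Big)^L\frac{|w-w'|}m.\tag{6}$$
*Then $E|n^{-1}\sum_{t=0}^{n-1}F(W_t)-\pi F|^2\le C_L/[n(1-\alpha)]$.*

**Proof.** Use the same innovations in both copies, and give the individuals common to both the same offspring. Each surplus individual has $\alpha$ offspring on average, which proves (5).

Now start a coupled copy at time $t$ from $W'_t\sim\pi$, independent of $\mathcal F_t$. Put $\bar F=F-\pi F$ and $\Delta=|W_{t+k}-W'_{t+k}|/m$, so that $E\Delta\le2\alpha^k$. Each moment of $|W_t|/m$ is bounded uniformly in $\theta$. By (6) and the Cauchy–Schwarz inequality,
$$|E\bar F(W_t)\bar F(W_{t+k})|\le E\big[|\bar F(W_t)|\,|F(W_{t+k})-F(W'_{t+k})|\big]\le C_L(E\Delta)^{1/2}.$$
It remains to use $\sum_k\alpha^{k/2}\le2/(1-\alpha)$. $\square$

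The same bound holds for a function of $(W_{t-1},W_t)$ with bounded second moment whose conditional mean given $W_{t-1}$ satisfies (6). Indeed, the remainder is a martingale difference.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). If a martingale difference array $\xi_{nt}$ has bounded fourth moments and its average conditional variance tends in probability to a constant $v^2$, then $n^{-1/2}\sum_{t\le n}\xi_{nt}\to N(0,v^2)$.

## 3 Estimation and inference

We start from the estimators of Barreto-Souza and Bourguignon (2013). The estimator $\widehat\alpha$ is the least squares slope of $Z_t$ on $Z_{t-1}$. Its asymptotic variance is
$$\nu^2=\sigma^{-4}E[(Z_0-\mu_Z)^2f(Z_0)].$$
The moment estimators match $\mu_Z$ and $b=E|Z_0|=(m^2+\mu_Z^2-1)/(2m)$ to their sample versions $\bar Z$ and $\widehat b$. Solving gives
$$\widehat\mu_{1,2}=\tfrac12\Big(\widehat b+\sqrt{1+\widehat b^{\,2}-\bar Z^2}-1\pm\bar Z\Big).$$
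By differentiation, their influence functions are
$$h_{1,2}(z)=\frac{m(|z|-b)-\mu_Z(z-\mu_Z)}{2(m-b)}\pm\frac{z-\mu_Z}2 .$$
Let $\alpha^\circ=\min(\widehat\alpha,\widehat r_1,\widehat r_2)$ and $\widehat\theta=(\alpha^\circ,\widehat\mu_1,\widehat\mu_2)$. If this point is outside $\Theta$, replace it by a fixed point of $\Theta$.

We correct $\alpha^\circ$ with two estimating functions. The first is that of weighted least squares:
$$\psi^0(z,z')=\ell(z)(z'-\alpha z-\mu_\varepsilon),\qquad \ell(z)=\frac{(z-c_*)/f(z)}{E[(Z_0-c_*)^2/f(Z_0)]},\qquad c_*=\frac{E[Z_0/f(Z_0)]}{E[1/f(Z_0)]}.$$
The second comes from (3):
$$\psi^1(z,z')=\frac1D\,\mathrm{Im}\int_0^{1/s}\lambda(z-c_\lambda)\overline{\phi(\lambda)}\,e^{\mathrm i(\lambda z'-\gamma_\lambda z)}d\lambda,\qquad D=\int_0^{1/s}\lambda\dot\gamma_\lambda|\phi(\lambda)|^2V_\lambda\,d\lambda .$$

Expectations of these functions are taken at $(Z_0,Z_1)$. This pair has full support, and $\psi^1$ is bounded in $z'$ while $\psi^0$ is not. Hence $E(\psi^0-\psi^1)^2>0$, and the combination of least variance is
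$$\psi_\theta=(1-\kappa)\psi^0+\kappa\psi^1,\qquad\kappa=\frac{E[\psi^0(\psi^0-\psi^1)]}{E(\psi^0-\psi^1)^2}.$$
We put $v^2(\theta)=E\psi_\theta^2$ and define
$$\widetilde\alpha=\alpha^\circ+\frac1n\sum_{t=1}^n\psi_{\widehat\theta}(Z_{t-1},Z_t).$$

**Proposition 3.1.** *The following hold for every $\theta\in\Theta$.*

*(i) The estimators $\widetilde\alpha,\widehat\mu_1,\widehat\mu_2$ are strongly consistent. Under any sequence $\theta_n\to\theta$ in $\Theta$,*
$$\sqrt n(\widetilde\alpha-\alpha_n)\stackrel d\longrightarrow N(0,v^2(\theta)).$$

*(ii) We have $v^2(\theta)<\nu^2(\theta)$ and $v^2(\theta)\le C/I(\theta)$, where $C$ is absolute.*

*(iii) Under $\theta$, $\sqrt n\{(\widetilde\alpha,\widehat\mu_1,\widehat\mu_2)-\theta\}\to N(0,\Omega)$ in distribution, where*
$$\Omega=\sum_{k\in\mathbb Z}E(U_0U_k^\top),\qquad U_t=\big(\psi_\theta(Z_{t-1},Z_t),h_1(Z_t),h_2(Z_t)\big)^\top.$$

**Remark 3.2.** Using $Ef(Z_0)=(1-\alpha^2)\sigma^2$ and the third cumulant of the geometric law, we find
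$$\nu^2=1-\alpha^2+\frac{\alpha(1+\alpha)}{\sigma^4}\sum_i\mu_i(1+\mu_i)(1+2\mu_i).$$
Since $\alpha\le(1-\alpha)\mu_i$, it follows that $1-\alpha^2\le\nu^2\le3(1-\alpha^2)$. Together with Proposition 5.1, this gives
$$\nu^2/v^2\asymp(1-\alpha)I(\theta).$$
We have $I(\theta)\asymp m$ if $\alpha$ is bounded away from zero, or if $\min(\mu_1,\mu_2)\lesssim s$. When $\mu_1\asymp\mu_2$ there are three regimes:
$$I(\theta)\asymp\begin{cases}1,&\alpha\le m^{-3/5},\\ \alpha^{5/2}m^{3/2},&m^{-3/5}\le\alpha\le m^{-1/3},\\ \alpha m,&\alpha\ge m^{-1/3}.\end{cases}$$

**Remark 3.3.** The matrix $\Sigma$ in Proposition 4.3 of Barreto-Souza and Bourguignon (2013) does not depend on $\alpha$. It cannot be correct, because $\widehat\mu_1-\widehat\mu_2=\bar Z$ has asymptotic variance $\sigma^2(1+\alpha)/(1-\alpha)$. It should be replaced by the lower right block of $\Omega$.

**Proof of Proposition 3.1.** (i) Both $\psi^0$ and $\psi^1$ give martingale differences for $\mathcal F_t$. For $\psi^1$ this holds because, by (3), the integrand has a real conditional mean. We claim that
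$$E\nabla_\theta\psi^k=(-1,0,0),\qquad k=0,1.\tag{7}$$

For $k=0$, the derivative of $\ell$ multiplies a martingale difference. The claim then follows from $E\ell(Z_0)=0$ and $E[Z_0\ell(Z_0)]=1$.

For $k=1$, the derivatives of $D$, $s$ and $c_\lambda$ multiply martingale differences. The derivative of $\overline\phi$ is multiplied by $\phi\,E[(Z_0-c_\lambda)\rho_\lambda^{S_0}]=0$. Finally, $\gamma_\lambda$ depends only on $\alpha$, and it contributes $-D^{-1}\int\lambda\dot\gamma_\lambda|\phi|^2V_\lambda\,d\lambda=-1$. This proves (7).

Along $\theta_n\to\theta$, both $m$ and $1/(1-\alpha)$ are bounded. Every function of polynomial growth then satisfies (6), since distinct lattice points are at distance at least one. By Proposition 2.3, sample means of such functions of $(W_{t-1},W_t)$ lie within $O_P(n^{-1/2})$ of their expectations. Since $|\alpha^\circ-\alpha|\le|\widehat\alpha-\alpha|+\sum_i|\widehat r_i-r_i|$, we get $\widehat\theta-\theta_n=O_P(n^{-1/2})$.

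Each $\psi^k$ is smooth in the parameter near $\theta$, and its derivatives grow polynomially in $(z,z')$, locally uniformly. Taylor's formula and (7) give
$$\alpha^\circ-\alpha_n+\frac1n\sum_t\psi^k_{\widehat\theta}(Z_{t-1},Z_t)=\frac1n\sum_t\psi^k_{\theta_n}(Z_{t-1},Z_t)+O_P(n^{-1}).$$
The law of $(Z_0,Z_1)$ is continuous in $\theta$ and has locally bounded moments, so $\kappa$ and $v^2$ are continuous. Therefore
$$\sqrt n(\widetilde\alpha-\alpha_n)=n^{-1/2}\sum_t\psi_{\theta_n}(Z_{t-1},Z_t)+o_P(1),\tag{8}$$
and the martingale central limit theorem applies. For fixed $\theta$, the ergodic theorem shows that $\widehat\theta\to\theta$ and that the correction term tends to $E\psi_\theta=0$, almost surely.

(ii) By the Cauchy–Schwarz inequality,
$$\sigma^4=\{E[(Z_0-c_*)(Z_0-\mu_Z)]\}^2<E\Big[\frac{(Z_0-c_*)^2}{f(Z_0)}\Big]\,E[(Z_0-\mu_Z)^2f(Z_0)].$$
The inequality is strict because $(z-c_*)/f(z)$ is bounded and $z-\mu_Z$ is not. Thus $v^2\le E(\psi^0)^2<\nu^2$.

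If $\mu_1<1$, then $I\le9$ and $v^2<3$, so the second bound holds. Suppose that $\mu_1\ge1$, and put $J=\int_0^{1/s}\lambda^2|\phi(\lambda)|^2d\lambda$. By (4), $D\asymp m^2J$. Parseval's identity in the variable $z'$ gives
$$E[(\psi^1)^2|W_0]\le2\pi D^{-2}J\,(S_0+m)^2\max_zP(Z_1=z|W_0).\tag{9}$$

We now bound the maximum. Since $\rho_\lambda\le e^{-c\alpha\lambda^2}$ on $[-\pi,\pi]$, Fourier inversion shows that the largest atom $\delta$ of $g^{X_0+1}$ satisfies
$$\delta\lesssim[1+\alpha(X_0+1)]^{-1/2}\le\Upsilon/s,\qquad\Upsilon=1+\sqrt{m/(X_0+1)}.$$
The law $p_i+q_iG_i$ in (2) is the sum of an atom of mass $\alpha$ at zero and a measure whose atoms are at most $1/(1+\mu_i)$. Hence
$$\max_zP(Z_1=z|W_0)\le\frac1{1+\mu_1}+\alpha\min\Big(\frac1{1+\mu_2},\delta\Big)+\alpha^2\delta\lesssim\Upsilon\Big(\frac1m+\frac{\alpha\tau}s\Big)\le\Upsilon\,\frac{1+s\tau}m .$$
The atoms of $X_0$ are at most $2/m$. Splitting at $X_0=m$ therefore gives $E[\Upsilon(S_0+m)^2]\lesssim m^2$. So (9) yields
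$$E(\psi^1)^2\lesssim\frac{1+s\tau}{m^3J}.$$

By (4), $|\phi|\gtrsim(s^2/m)\tau$ on $[1/(2s),1/s]$, and $|\phi|\gtrsim B/m$ on $[1/(2B),1/B]$. Thus $m^2J\gtrsim s\tau^2+1/B$, and
$$\frac1{v^2}\gtrsim m\,\frac{s\tau^2+1/B}{1+s\tau}\asymp I(\theta).$$
The last step is immediate if $s\tau\le1$, and it uses $\tau\ge1/B$ otherwise.

(iii) By (8) and the delta method, it suffices to treat $n^{-1/2}\sum_tU_t$. View $h=(h_1,h_2)$ as a centred Lipschitz function of $W_t$. By (5), $H=\sum_{k\ge0}K^kh$ converges and is Lipschitz, and the series defining $\Omega$ converges absolutely. The sum $\sum_th(Z_t)$ differs from the martingale $\sum_t[H(W_t)-KH(W_{t-1})]$ by a term bounded in $L^2$. The martingale central limit theorem now gives a normal limit with covariance $\lim n^{-1}\mathrm{Var}\sum_tU_t=\Omega$. $\square$

## 4 Growing counts

We now allow $m\to\infty$ and $\alpha\to1$ with $n$, and we place no restriction on $\mu_1/\mu_2$. When $\alpha$ is bounded away from zero, a single frequency suffices. Write $\gamma_\lambda(a)$ for the phase at thinning parameter $a$, and let $\check\alpha$ maximize
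$$a\mapsto\Big|\sum_{t=1}^ne^{\mathrm i(\lambda Z_t-\gamma_\lambda(a)Z_{t-1})}\Big|,\qquad0\le a\le2 .$$
This is the criterion of functional least squares, with the linear phase $a\lambda$ replaced by the exact one. Put $e_t=\lambda Z_t-\gamma_\lambda Z_{t-1}-\arg\phi(\lambda)$ and
$$v_\lambda^2=\frac{E[(Z_0-c_\lambda)^2\sin^2e_1]}{(\dot\gamma_\lambda|\phi(\lambda)|V_\lambda)^2}.$$
When $\lambda$ is random, quantities of this kind are computed at a fixed frequency and then evaluated at $\lambda$.

**Proposition 4.1.** *Let $\theta_n\in\Theta$ satisfy $\alpha_n\ge\alpha_0>0$ and $n(1-\alpha_n)/\log^2(2m_n)\to\infty$. Let $\lambda=\lambda_n\in(0,1]$ be $\mathcal F_0$-measurable with $\log(m_n\lambda^2)=O_P(1)$. Then*
$$\frac{\sqrt n(\check\alpha-\alpha_n)}{v_\lambda}\stackrel d\longrightarrow N(0,1)\qquad\text{and}\qquad\log(m_nv_\lambda^2)=O_P(1).$$
*In particular, $\check\alpha-\alpha_n=O_P((nm_n)^{-1/2})$.*

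**Remark 4.2.** The choice $\lambda=(1+|Z_0|)^{-1/2}$ qualifies, since $E(1+|Z_0|)\le m$ and every atom of $Z_0$ is at most $1/m$. So no knowledge of $\theta$ is needed.

**Proof of Proposition 4.1.** We drop the index $n$. After changing $\lambda$ on an $\mathcal F_0$-event of arbitrarily small probability, we may assume that $1/L\le m\lambda^2\le L$. Constants in this proof depend on $L$ and $\alpha_0$. Since $\mu_1\ge\alpha_0$, the bounds (4) hold, and $|\phi(\lambda)|\asymp1$.

Use the variable $h=m[\gamma_\lambda(a)-\gamma_\lambda(\alpha)]$. Its range lies in $[-2m,2m]$ and contains a fixed neighbourhood of zero. With $y_t=Z_{t-1}/m$, the value $\check h$ corresponding to $\check\alpha$ maximizes $|F_n(h)|$, where
$$F_n(h)=\frac1n\sum_te^{\mathrm i(e_t-hy_t)},\qquad F(h)=|\phi(\lambda)|\,E\big(\rho_\lambda^{S_0}e^{-\mathrm ihZ_0/m}\big).$$
By tilting and (4), we have $F(0)\asymp1$ and
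$$|F(h)|\le\frac{F(0)}{|1+\widetilde\mu_1(1-e^{-\mathrm ih/m})|}\le\frac{F(0)}{\sqrt{1+ch^2}},\qquad|h|\le2m.\tag{10}$$

*Step 1: localization.* Fix $\delta\in(0,1/2)$ and let $k=\lceil\log(m/\delta)/(1-\alpha)\rceil$, so that $k=o(n)$. A function on $\mathbb N^2$ bounded by one is 2-Lipschitz. Hence (3) and (5) give, for $t>k$ and all $h$,
$$\big|E(e^{\mathrm i(e_t-hy_t)}|\mathcal F_{t-k-1})-F(h)\big|\le2\alpha^k(S_{t-k-1}+m)\le2\delta(1+S_{t-k-1}/m).$$
After subtracting these conditional means, the terms in each residue class modulo $k+1$ are bounded martingale differences. Apply the Azuma–Hoeffding inequality in each class, with a union bound over a grid of mesh $\delta$ in $[-2m,2m]$. Between grid points, use $E\sup|F_n'|\le1$ and $|F'|\le1$. We obtain
$$E\sup_{|h|\le2m}|F_n(h)-F(h)|\lesssim\delta+\frac kn+\sqrt{\frac{k\log(m/\delta)}n}=\delta+o(1).$$
Since $\delta$ is arbitrary, (10) gives $\check h=o_P(1)$.

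*Step 2: linearization.* With probability tending to one, $\check h$ is a zero of $\Phi_n=\mathrm{Re}(\overline{F_n}F_n')$. The conditional mean of $y_t^je^{\mathrm ie_t}$ is $|\phi|y_t^j\rho_\lambda^{S_{t-1}}$, which satisfies (6). Hence $F_n^{(j)}(0)=F^{(j)}(0)+o_P(1)$ for $j\le2$. Also $\sup|\Phi_n''|=O_P(1)$. So, uniformly between $0$ and $\check h$,
$$\Phi_n'=-F(0)|\phi|V_\lambda/m^2+o_P(1).$$
Both $\sin e_t$ and $y_t\sin e_t$ are martingale differences, so their sample means are $O_P(n^{-1/2})$. Writing $\langle\cdot\rangle$ for sample means, we get
$$\Phi_n(0)=\langle\cos e\rangle\langle y\sin e\rangle-\langle\sin e\rangle\langle y\cos e\rangle=F(0)\big\langle(y-c_\lambda/m)\sin e\big\rangle+o_P(n^{-1/2}).$$
Moreover $\check h=m\dot\gamma_\lambda(\check\alpha-\alpha)(1+o_P(1))$. It follows that
$$\check\alpha-\alpha=\frac1{n\dot\gamma_\lambda|\phi|V_\lambda}\sum_t(Z_{t-1}-c_\lambda)\sin e_t+o_P\big((nm)^{-1/2}\big).\tag{11}$$

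*Step 3: the variance.* Applying (3) at frequency $2\lambda$ gives
$$E(\sin^2e_t|\mathcal F_{t-1})=\tfrac12-\tfrac12\mathrm{Re}\Big\{\phi(2\lambda)e^{-2\mathrm i\arg\phi(\lambda)}\rho_{2\lambda}^{S_{t-1}}e^{\mathrm i(\gamma_{2\lambda}-2\gamma_\lambda)Z_{t-1}}\Big\}.$$
Here $1-\rho_{2\lambda}\asymp1/m$ and $|\gamma_{2\lambda}-2\gamma_\lambda|\lesssim\lambda^2\lesssim1/m$. So the conditional variance of $(y_t-c_\lambda/m)\sin e_t$ satisfies (6).

This conditional variance is bounded below on $\{Z_{t-1}\ge2m\}$, an event of probability $m^{-1}(1+\mu_1)r_1^{\lceil2m\rceil}\gtrsim1$. The numerator of $v_\lambda^2$ therefore has order $m^2$, and $v_\lambda^2\asymp1/m$. Proposition 2.3 and the martingale central limit theorem, applied to (11), complete the proof. $\square$

## 5 Lower bound

Call an estimator $T_n$ *regular at $\theta$ with variance $V$* if $\sqrt n(T_n-\alpha_n)\to N(0,V)$ under every sequence $\theta_n=\theta+O(n^{-1/2})$ in $\Theta$. By Proposition 3.1, $\widetilde\alpha$ is regular.

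**Proposition 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\theta\in\Theta$, $n\ge1/(1-\alpha)$ and*
$$d=c\min\{\alpha,(nI(\theta))^{-1/2}\}.$$
*Then there is $\theta'=(\alpha-d,\mu_1',\mu_2')\in\Theta$, with $\mu_i/2\le\mu_i'\le\mu_i$ and $|r_i'-r_i|\le2d$, such that every estimator $T$ based on $Z_0,\dots,Z_n$ satisfies*
$$\max_{\vartheta\in\{\theta,\theta'\}}P_\vartheta\big(|T-\alpha(\vartheta)|\ge d/2\big)\ge\tfrac14 .\tag{12}$$
*In particular, every regular estimator has variance $V\gtrsim1/I(\theta)$.*

The proof needs some notation and two bounds on Fisher information. For a signed measure $\eta$ and a positive measure $P$ on a countable set, put $\|\eta\|_P^2=\sum\eta^2/P$, with $0/0=0$. This norm decreases in $P$ and is multiplicative over product measures. If $\Gamma$ is a nonnegative kernel with row sums at most $\delta$, the Cauchy–Schwarz inequality gives
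$$\|\eta\Gamma\|_{P\Gamma}^2\le\delta\|\eta\|_P^2.\tag{13}$$

Consider one coordinate, in the notation of (2). The law $N$ has mean $a=\alpha(x+1)$ and variance $(1+\alpha)a$. Put $N^+=gN$ and $A=(x+1)N^+$. Direct calculation gives
$$\dot N=-uA,\qquad N^+-N=-\alpha uN^+,\qquad uG=(1-G)/\mu,$$
$$\dot N(k)=\frac{k-a}{\alpha(1+\alpha)}N(k),\qquad A(k)=\frac{x+1+k}{1+\alpha}N(k)=\frac{k+1}\alpha N(k+1).$$
Consequently,
$$\|\dot N\|_N^2\le\frac{x+1}\alpha,\quad\|N^+-N\|_N^2\le\frac\alpha{x+1},\quad\|N^+\|_N^2\le2,\quad\sum_k\frac{A(k)^2}{(k+1)N(k)}\le\frac{x+1}\alpha.\tag{14}$$
With $\mu$ held fixed,
$$\dot P_x=p\dot N+R(1-G),\qquad R=N/r-qA/\mu.\tag{15}$$
The expectation of a norm will mean its average over the stationary starting state. By (14), $E\|R\|_N^2\lesssim1$ when $r\ge1/4$.

Call a coordinate *extreme* if $r\ge1/4$ and $q<1/(2+2\mu)$ at $\theta$. We define a path from $\theta$ by decreasing $\alpha$, by at most $\alpha/2$. Along the path we hold $p$ fixed in each extreme coordinate, and $\mu$ fixed in each other coordinate. The path stays in $\Theta$.

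**Lemma 5.2.** *If $n\ge1/(1-\alpha)$, the Fisher information of $(W_0,\dots,W_n)$ along this path is $\lesssim nm$.*

**Proof.** The coordinates are independent, so we treat one at a time. In the first two cases the initial law is fixed, and the information equals $nE\|\dot P_x\|_{P_x}^2$.

*Case 1: $r\ge1/4$ and the coordinate is not extreme.* Along the path, $q\ge1/(2+2\mu)$. The law $P_x$ dominates each of $pN$, $N/(1+\mu)$ and $qNG$. By (13)–(15),
$$E\|\dot P_x\|_{P_x}^2\lesssim pE\|\dot N\|_N^2+(1+\mu+1/q)E\|R\|_N^2\lesssim1+\mu.$$

*Case 2: $r<1/4$.* We have $\dot P_x=g^x(\dot\epsilon-xug\epsilon)$ and $\dot\epsilon=g^2(1-G)$. Since $g(k),G(k)\le r^k$,
$$|\dot\epsilon(k)|\lesssim(k+1)^2r^k,\qquad|(ug\epsilon)(k)|\lesssim(k+1)^2r^{\max(k-1,0)}.$$
Also $\epsilon(k)\gtrsim(r/3)^k$. This follows from $\epsilon\ge pg$ if $p\ge1/2$, and from $\epsilon\ge qg(0)G$ otherwise. As $3r<3/4$, we get $\|\dot\epsilon\|_\epsilon^2\lesssim1$ and $\|ug\epsilon\|_\epsilon^2\lesssim1/r$. Since $Ex^2\lesssim r$, (13) gives $E\|\dot P_x\|_{P_x}^2\lesssim1$.

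*Case 3: the coordinate is extreme.* At $\theta$ we have $p>1/2$ and $\alpha>1/8$. Also $1-\alpha\le q+1-r\le2/(1+\mu)$, so $n\ge(1+\mu)/2$.

Along the path $r=\alpha/p$, so a draw from $G$ has information $[p^2r(1-r)^2]^{-1}\lesssim(1+\mu)^2$. In each transition (2), reveal the draw from $N$, the mixture label, and the draw from $G$ when it is used. This can only increase the information, and the law of the label is fixed. Including the initial state, the total is
$$\lesssim(1+\mu)^2+n[(1+\mu)+q(1+\mu)^2]\lesssim n(1+\mu).\qquad\square$$

When $\tau$ is small, much of this information is lost by observing only $Z_t$. The next lemma quantifies the loss.

**Lemma 5.3.** *If $\tau<1/8$, the Fisher information of $(Z_0,\dots,Z_n)$ for $\alpha$, with $\mu_1,\mu_2$ fixed, is $\lesssim nI(\theta)$.*

**Proof.** The hypothesis gives $\alpha<1/8$ and $\mu_1\ge\mu_2>7s$. Hence $\alpha\le p_i\le2\alpha$, $q_i\ge3/4$, $s/\mu_2\lesssim\tau$ and $m/\mu_2\lesssim I$. We also use $\alpha m\le s^2$ repeatedly.

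*Step 1: reduction to two transitions.* Let $\xi_t=\partial_\alpha\log K(W_{t-1},W_t)$ and $\bar\xi_t=E(\xi_t|W_{t-1},Z_t,W_{t+1})$. The score of the observations is $E(\sum_t\xi_t|Z_0,\dots,Z_n)$.

For the sum over odd $t$, condition additionally on all $W_t$ with $t$ even. By the Markov property, this turns $\xi_t$ into $\bar\xi_t$. These variables are orthogonal, because $\bar\xi_t$ is $\mathcal F_{t+1}$-measurable and $E(\bar\xi_t|\mathcal F_{t-1})=0$. The sum over even $t$ is treated in the same way. So the information is at most $2nE\bar\xi_1^2$.

Fix $W_0=(x_1,x_2)$, and use generating functions in two variables $\zeta_1,\zeta_2$. From now on a subscript indicates the coordinate. The law of $W_1$ is
$$P=N_1N_2(p_1+q_1G_1)(p_2+q_2G_2).$$
For a kernel $\Gamma$ and a signed measure $\eta$ on $\mathbb N^2$, define
$$T_\Gamma\eta(z,w')=\sum_{w_1-w_2=z}\eta(w)\Gamma(w,w'),\qquad[\![\eta]\!]=\|T_K\eta\|_{T_KP}.$$
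Then $E(\bar\xi_1^2|W_0)=[\![\dot P]\!]^2$. We must show that $E[\![\dot P]\!]^2\lesssim I$.

*Step 2: a comparison inequality.* Put $Q_j=N_1N_2G_j$. We claim that
$$[\![\eta]\!]^2\lesssim\min(1/\alpha,\,m/\mu_j)\,\|\eta\|_{Q_j}^2,\qquad j=1,2.\tag{16}$$
The bound with $1/\alpha$ follows from $[\![\eta]\!]\le\|\eta\|_P$ and $P\gtrsim\alpha Q_j$.

For the other bound, let $M$ be the law of $(k,k)$, where $k$ is geometric with ratio $r_1r_2$. The mean of $k$ is $\mu_1\mu_2/m\le\mu_2$. Comparing atoms gives $G_1G_2\ge m^{-1}(1+\mu_j)G_jM$, and so $P\gtrsim(\mu_j/m)Q_jM$.

Let $\bar K(w,\cdot)$ be the average of $K(w+(k,k),\cdot)$ under $M$. Diagonal shifts preserve $w_1-w_2$, so
$$T_KP\gtrsim(\mu_j/m)\,T_{\bar K}Q_j.$$

Shifting $G_i$ by $l$ moves it by at most $l/(1+\mu_i)$ in total variation. By (2), adding $k$ to coordinate $i$ of the starting state therefore moves its transition law by at most $p_i+\alpha k/(1+\mu_i)$. Hence $K(w,\cdot)$ and $\bar K(w,\cdot)$ are within $6\alpha$ in total variation, for every $w$.

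Put $K^0=\min(K,\bar K)$ and $K^1=K-K^0$, so that $K^1$ has row sums at most $6\alpha$. We have $T_KP\gtrsim(\mu_j/m)T_{K^0}Q_j$ and $T_KP\ge T_{K^1}P$. Applying (13) to each part gives
$$[\![\eta]\!]^2\lesssim(m/\mu_j)\|\eta\|_{Q_j}^2+\alpha\|\eta\|_P^2\lesssim(m/\mu_j)\|\eta\|_{Q_j}^2 .$$
This proves (16).

*Step 3: decomposition of $\dot P$.* By (15), $\dot P$ is the sum over $(i,j)=(1,2),(2,1)$ of the four measures
$$\eta_1=p_jR_iN_j-R_iG_iN_j(p_j+q_jG_j),\qquad\eta_2=q_jR_iN_jG_j,$$
$$\eta_3=p_1p_2\dot N_iN_j,\qquad\eta_4=p_iq_j\dot N_iN_jG_j.$$
Comparing each term of $\eta_1$ with the matching component of $P$ gives $E\|\eta_1\|_P^2\lesssim E\|R_i\|_{N_i}^2\lesssim1$. By (16), $E[\![\eta_2]\!]^2\lesssim m/\mu_2$. Both bounds are $\lesssim I$.

*Step 4: the measure $\eta_3$.* Since $P\gtrsim\alpha^2N_1N_2$, (14) gives $E[\![\eta_3]\!]^2\lesssim\alpha m$.

For a second bound, work in coordinate $i$ and let $t=\lceil s\rceil$. For $k\ge1$,
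$$1-\frac{N(k-1)}{N(k)}=\frac{\alpha x-k}{\alpha(x+k)}.$$
Hence $N(k)-N(k-1)\le N(k)|k-a|/a$, and this also holds for $k\le0$. Telescope from $k-l$ to $k$ and average over $0\le l<t$. We obtain
$$N(k)\le\Big(\frac1t+\frac{|k-a|+t}a\Big)\sum_{l=0}^{t-1}N(k-l)\lesssim\mu\Big(\frac1s+\frac{|k-a|+s}a\Big)(NG)(k),$$
where the last step uses $t\le\mu$.

The second and fourth central moments of $N$ are $\lesssim a$ and $\lesssim a+a^2$. Its third absolute central moment is therefore $\lesssim a\sqrt{1+a}$. Since $Ea\le s^2$,
$$E\|\dot N\|_{NG}^2\lesssim\frac\mu{\alpha^2}E\Big(\frac as+\sqrt{1+a}+s\Big)\lesssim\frac{\mu s}{\alpha^2}.$$
Now (16), used with $Q_i$, gives $E[\![\eta_3]\!]^2\lesssim\alpha^2ms$. The two bounds together give
$$E[\![\eta_3]\!]^2\lesssim\alpha m\min(1,\alpha s)\le I.$$

*Step 5: splitting $\eta_4$.* Let $\chi(k)=\min(1,k/s)$. Write $G_j=G'+\zeta_jH$, where
$$G'(k)=(1-\chi(k))G_j(k),\qquad H(k)=\chi(k+1)G_j(k+1).$$
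We have $\dot N_i=-(1-\zeta_i)A_i$ and $-(1-\zeta_i)\zeta_j=(1-\zeta_j)+(\zeta_1\zeta_2-1)$. Therefore $\eta_4=\eta_5+\eta_6$, with
$$\eta_5=p_iq_jN_j[\dot N_iG'+A_i(1-\zeta_j)H],\qquad\eta_6=(\zeta_1\zeta_2-1)\omega,\qquad\omega=p_iq_jA_iN_jH.$$

For all $k\ge0$, with $H(-1)=0$,
$$|H(k)-H(k-1)|\le G_j(k)\big[s^{-1}1\{k<s\}+1/\mu_j\big].$$
Thus $\|(1-\zeta_j)H\|_{G_j}^2\lesssim1/(s\mu_2)$. Also $\|G'\|_{G_j}^2\lesssim s/\mu_2$. By (13) and (14),
$$E\|\eta_5\|_{Q_j}^2\lesssim\alpha^2\Big(\frac{ms}{\alpha\mu_2}+\frac{m^2}{s\mu_2}\Big)\lesssim\alpha m\tau .$$
So (16) gives $E[\![\eta_5]\!]^2\lesssim m\tau\min(1,\alpha m/\mu_2)\lesssim I$.

Since $P\gtrsim\alpha Q_j$, we also have $E\|\eta_4\|_P^2\lesssim m$ and $E\|\eta_5\|_P^2\lesssim m$. Hence
$$E\|\eta_6\|_P^2\lesssim m.\tag{17}$$

*Step 6: the measure $\eta_6$.* For a kernel $\Gamma$, put $\Delta\Gamma(w,\cdot)=\Gamma(w+(1,1),\cdot)-\Gamma(w,\cdot)$. Summation by parts along diagonals gives $T_\Gamma\eta_6=T_{\Delta\Gamma}\omega$. By the Cauchy–Schwarz inequality,
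$$\|T_\Gamma\eta_6\|_{T_KP}^2\le\sum_w\frac{\omega(w)^2}{P(w)}\|\Delta\Gamma(w,\cdot)\|_{K(w,\cdot)}^2.\tag{18}$$

As $\chi$ is nondecreasing, $(N_jH)(k)\le\chi(k+1)(N_jG_j)(k)$. Therefore
$$\frac{\omega(w)^2}{P(w)}\lesssim\alpha\,\frac{A_i(w_i)^2}{N_i(w_i)}\,\chi(w_j+1)^2(N_jG_j)(w_j).$$
Using (14) and $\chi(k)^2/k\le1/s$, we find
$$E\sum_w\frac{\omega^2}P\lesssim\alpha m^2,\qquad E\sum_w\frac{\omega^2}P\Big(\frac1{w_1+1}+\frac1{w_2+1}\Big)\lesssim m+\frac{\alpha m^2}s\lesssim ms.\tag{19}$$

In one coordinate,
$$P_{x+1}-P_x=p(N^+-N)-(q\alpha/\mu)N^+(1-G),$$
where the second term is the increment of $qNG$. By (14), the two terms have squared $P_x$-norms $\lesssim\alpha^2/(x+1)$ and $\lesssim\alpha/\mu^2$, respectively. Also $\|P_{x+1}\|_{P_x}^2\le2$.

Let $K'\le K$ be the part of $K$ in which both coordinates use the component $qNG$. The product rule for differences gives
$$\|\Delta K(w,\cdot)\|_{K(w,\cdot)}^2\lesssim\frac{\alpha^2}{w_1+1}+\frac{\alpha^2}{w_2+1}+\frac\alpha{\mu_2^2},\qquad\|\Delta K'(w,\cdot)\|_{K(w,\cdot)}^2\lesssim\frac\alpha{\mu_2^2}.$$

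Note that $\alpha^2m^2/\mu_2^2\lesssim\alpha m\tau^2$. Taking $\Gamma=K$ in (18) and using (19), we get
$$E[\![\eta_6]\!]^2\lesssim\alpha^2ms+\alpha m\tau^2\lesssim ms\tau^2.$$
Alternatively, use (18) only for $K'$. The kernel $K-K'$ has row sums at most $4\alpha$, so (13) and (17) bound its contribution. This gives
$$E[\![\eta_6]\!]^2\lesssim\alpha m\tau^2+\alpha m\lesssim m\tau.$$
The smaller of the two bounds is $\lesssim I$, which completes the proof. $\square$

**Proof of Proposition 5.1.** Follow the path until the thinning parameter equals $\alpha-d$, and call the endpoint $\theta'$. Only an extreme coordinate changes its mean. In such a coordinate $r-r'=d/p\le2d$ and $r'\ge(1-c)r$. Moreover $n\gtrsim1+\mu$ and $I\gtrsim m$, so $d\lesssim c(1-r)$. Hence $\mu'\ge\mu/2$ if $c$ is small.

We claim that the information of the observations is $\lesssim nI(\theta)$ along the whole path.

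- If $\tau\ge1/8$, then $I(\theta)\asymp m$. Lemma 5.2 applies, since the observations are a function of the latent path.
- If $\tau<1/8$, neither coordinate is extreme. Both $s$ and $\tau$ decrease along the path, and $B\asymp\mu_2$ throughout. So $I\lesssim I(\theta)$ along the path, and Lemma 5.3 applies.

The total variation distance between the endpoint laws is at most one half of the integral of the square root of the information. It is therefore $\lesssim d\sqrt{nI(\theta)}\le c$, and so at most $1/2$ for small $c$. The events $\{|T-\alpha|<d/2\}$ and $\{|T-\alpha+d|<d/2\}$ are disjoint, which proves (12).

Finally, $\theta'=\theta+O(n^{-1/2})$. For a regular estimator, letting $n\to\infty$ in (12) gives $P(|N(0,V)|\ge c/(2\sqrt{I(\theta)}))\ge1/4$. Hence $V\gtrsim1/I(\theta)$. $\square$

**Remark 5.4.** The original definition can also be read as the Markov chain on $\mathbb Z$ with kernel $P(Z_1\in\cdot\,|Z_0)$. That chain is obtained by redrawing $\min(X_t,Y_t)$ from its stationary geometric law after every step. Redrawing preserves $\pi$ and the law of $Z_t$ given $W_{t-1}$. It also preserves (5), if both copies use the same draw. So Propositions 3.1 and 4.1 hold for that chain, with the same $v^2$ and $v_\lambda^2$.

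With the means fixed, the information of that chain is $nE[E(\xi_1|Z_0,Z_1)^2]\le nE\bar\xi_1^2\le nE\xi_1^2$. So Proposition 5.1 also holds for it whenever neither coordinate is extreme.

## 6 Application

Barreto-Souza and Bourguignon (2013) fitted the model to 100 annual Swedish population increase rates. They obtained $\widehat\alpha=0.465$, $\widehat\mu_1=8.883$ and $\widehat\mu_2=2.193$, and reported the 95% interval $(4.78,8.60)$ for $\mu_1-\mu_2$. That interval corresponds to the asymptotic variance $\sigma^2$.

By Remark 3.3, its length must be multiplied by $\sqrt{(1+\widehat\alpha)/(1-\widehat\alpha)}\approx1.655$. The corrected interval is $(3.53,9.85)$, so the hypothesis $\mu_1=\mu_2$ is still rejected.

## References

Barreto-Souza, W. and Bourguignon, M. (2013). A skew true INAR(1) process with application. arXiv:1306.0156. All numbering and comments above refer to this version.

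Djordjević, M. S. (2017). An extension on INAR models with discrete Laplace marginal distributions. *Communications in Statistics – Theory and Methods* 46, 5896–5913.

Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Annals of Statistics* 39, 474–513.

Douc, R., Moulines, E. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics* 32, 2254–2304.

Freeland, R. K. (2010). True integer value time series. *AStA Advances in Statistical Analysis* 94, 217–229.

Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability* 12, 727–745.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Heathcote, C. R. and Welsh, A. H. (1983). The robust estimation of autoregressive processes by functional least squares. *Journal of Applied Probability* 20, 737–753.

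Merkouris, T. (2007). Transform martingale estimating functions. *Annals of Statistics* 35, 1975–2000.

Nastić, A. S., Ristić, M. M. and Djordjević, M. S. (2016). An INAR model with discrete Laplace marginal distributions. *Brazilian Journal of Probability and Statistics* 30, 107–126.

Pirković, B. A., Ristić, M. M. and Nastić, A. S. (2023). Random environment integer-valued autoregressive process with discrete Laplace marginal distributions. *REVSTAT* 21, 469–490.

Ristić, M. M., Bakouch, H. S. and Nastić, A. S. (2009). A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. *Journal of Statistical Planning and Inference* 139, 2218–2226.

Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. *Annals of Statistics* 18, 1757–1773.
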